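# The cost error controls the law of quantities of interest in constrained elliptic optimization with random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element approximations of global minimizers of constrained elliptic optimization problems. The cost depends linearly on a random vector with a density of bounded variation, as it does for a noisy desired state, and the mesh does not depend on the realization. For the functionals coupled to this vector, we bound the error in the expectation of every $C^2$ function by the error in the optimal cost. No strict complementarity, second-order condition, uniqueness, or regularity of the active set is needed. For semilinear and bilinear problems with compact convex pointwise constraints and cellwise constant controls, this gives order $h^2$ on convex domains, uniformly in the regularization parameter $\alpha\ge0$. An example with $\alpha=0$ shows that this order is sharp and that single realizations can be only first-order accurate. For linear-quadratic problems with a general closed convex admissible set (bounded if $\alpha=0$), we derive an a posteriori bound without an auxiliary dual problem. For $\alpha>0$ and an undiscretized control, an adaptive algorithm reduces the error in law at twice the best rate of the averaged energy estimator.

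**Key words.** optimal control, quantity of interest, weak error, random data, a posteriori error estimates, mesh adaptivity

**AMS subject classifications.** 65N30, 65N15, 65N50, 49M25

## 1. Introduction.

In this paper we ask whether, under inequality constraints, a quantity of interest is computed as accurately as the optimal cost. For smooth nondegenerate problems without such constraints both errors behave like a product of two energy errors. Goal-oriented error estimation [3, 4] and the proofs of its convergence rates [15, 26] rest on this product structure.

Vexler and Wollner [29] derived error representations for the cost and for a general quantity of interest under box constraints on the control; see also [20]. They proposed general closed convex admissible sets as a further application. Their representation for the quantity of interest involves an auxiliary problem posed on the critical cone and terms that measure the mismatch of the active sets. It does not show how large these terms are.

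For fixed data, second-order estimates are known for an undiscretized control [21] and, under an assumption on the active set, for cellwise constant controls [25]. Their constants grow as the regularization parameter $\alpha$ tends to zero. The rates for the control in [8, 12, 22] concern $\alpha=0$ and rely on growth conditions or on assumptions about the switching function. The gap between the a posteriori norm bounds of [17] also grows as $\alpha\to0$.

Some such restriction is unavoidable. In section 5.1 we use the discretization of [29] for a convex problem with smooth data and $\alpha=0$. The cost error is $O(h^2)$, but the error in $\int_\Omega q\,dx$ is at least $ch$ on a fixed proportion of the data.

Our main contribution is that this loss disappears, for essentially every minimization problem, when the data are random and distributions are compared. Consider

$$\text{Minimize } J(q,u)-y\cdot I(q,u)\quad\text{over all feasible pairs }(q,u), \tag{1.1}$$

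where $I=(I_1,\dots,I_m)$ collects the functionals of interest and $y\in\mathbb R^m$ is random. A tracking functional with a noisy desired state has this form. Let $X$ and $X_h$ be the values of $I$ at a continuous and a discrete global minimizer. Suppose that $I$ is bounded, that $y$ has a density of bounded variation with suitable moments, and that the optimal costs differ by at most $\varepsilon(1+|y|)$. Theorem 4.3 then states that

$$|\mathbb EF(X)-\mathbb EF(X_h)|\le C_F\,\varepsilon\qquad\text{for all }F\in C^2(\mathbb R^m), \tag{1.2}$$

although $X-X_h$ may be of size $\sqrt\varepsilon$. We draw the following consequences.

- For a class of nonconvex problems that contains both state equations of [29], the error (1.2) is $O(h^2)$ on convex domains, uniformly in $\alpha\ge0$ (Theorem 4.4).
- For linear-quadratic problems with a general closed convex admissible set, an estimator for the cost also bounds (1.2). For bounded sets and functionals of the state, the constant is independent of $\alpha$ (Theorem 4.5).
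- For semilinear problems on convex polygons, a Gaussian desired state with covariance $(-\Delta)^{-s}$, $s>1$, gives order $8/(s+3)$ for smooth, compactly supported integral functionals. These need not occur in the cost (Theorem 4.6).
- For linear-quadratic problems with $\alpha>0$ and an undiscretized control, adaptive refinement with averaged indicators doubles the best averaged energy rate, for every closed convex admissible set and polynomial degree (Theorem 4.7).
- For the Poisson equation on convex domains, second order persists up to logarithms under interior state constraints with a Slater point (Theorem 5.2).

To our knowledge, these are the first estimates of doubled order for the law of the solution that need no hypothesis on its structure. Earlier work on optimal control with random data bounds the error of expectations by the strong error [1]. For linear equations with random coefficients, a doubled weak order is known for the truncation of the coefficient [10], but it can fail for the Galerkin error [19].

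Two known ideas enter Theorem 4.3. For linear $F$ it reduces to the envelope formula and Stein's integration by parts [28], a combination familiar from randomly perturbed optimizers [5]. The use of the positivity of the Hessian, and the mean-square bound that we record alongside (1.2), come from the stability theorem for gradients of convex functions in [11].

Sections 2 and 3 introduce the problem and its discretization. Section 4 treats first the cost, then the quantities of interest, and then mesh refinement. Section 5 contains two analytical examples.

## 2. Optimization problem.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Either $V=H_0^1(\Omega)$ and $c_0=0$, or $\Omega$ is convex, $V=H^1(\Omega)$, and $c_0>0$. We set $(v,w)_V=(\nabla v,\nabla w)+c_0(v,w)$ and define $S$ by $(Sr,\varphi)_V=(r,\varphi)$ for all $\varphi\in V$. The operator $S\colon L^2(\Omega)\to V\cap L^\infty(\Omega)$ is bounded.

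For a nonempty compact convex set $U\subset\mathbb R^n$ let

$$Q_{\rm ad}=\{q\in L^2(\Omega)^n\mid q(x)\in U\text{ a.e.}\}.$$

Given $f\in L^2(\Omega)$ and $b_0,b_1\in\mathbb R^n$, the state $u=u(q)\in V$ solves

$$a(q,u)(\varphi):=(\nabla u,\nabla\varphi)+\big(c(u)+q\cdot(b_1u-b_0),\varphi\big)=(f,\varphi)\quad\forall\varphi\in V. \tag{2.1}$$

*Assumption 1.* The function $c\in C^2(\mathbb R)$ satisfies $c(0)=0$, $|c''(t)|\le C(1+|t|)$, and $c'(t)+b_1\cdot p\ge c_0$ for all $t\in\mathbb R$ and $p\in U$.

This covers the equations $-\Delta u+30u^3+u=f+q$ and $-\Delta u+qu=f$, $q\ge0$, from [29]. The operator in (2.1) is strongly monotone, and Lipschitz continuous on bounded sets, uniformly in $q$. Hence the states and all their Galerkin approximations exist, are unique, and lie in a fixed ball $B_V\subset V$. Since $V\subset L^6(\Omega)$, we have $u(q)=Sr$ with $\|r\|\le C$. In particular, the states are uniformly bounded in $L^\infty(\Omega)$.

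Fix a finite partition of $\Omega$ into Lipschitz polytopes $\Omega_i$. For a scalar or vector function $g\in L^1$ put

$$[g]=\sum_i\inf\big\{\|\Delta\tilde g\|_{\mathcal M(\mathbb R^d)}\ \big|\ \tilde g\in L^1(\mathbb R^d),\ \tilde g=g\text{ on }\Omega_i\big\},$$

where $\|\cdot\|_{\mathcal M}$ is the total variation of a measure. By the Sobolev extension theorem, $[g]\le C\sum_i\|g\|_{W^{2,1}(\Omega_i)}$.

**Lemma 2.1.** *If $u=Sr_1$ and $z=Sr_2$, then $[z]\le C\|r_2\|$ and $[uz]\le C\|r_1\|\|r_2\|$.*

*Proof.* For $V=H^1(\Omega)$ the domain is convex, so $u,z\in H^2(\Omega)$ and $uz\in W^{2,1}(\Omega)$, with the corresponding bounds.

Let $V=H^1_0(\Omega)$ and $\varphi\in C_c^\infty(\mathbb R^d)$, and put $\chi=S(-\Delta\varphi)$. The function $\varphi-\chi$ is harmonic with boundary values $\varphi$, so $\|\chi\|_\infty\le2\|\varphi\|_\infty$. Moreover,

$$(z,-\Delta\varphi)=(r_2,\chi),\qquad (uz,-\Delta\varphi)=(\nabla(uz),\nabla\chi)=(r_2u+r_1z-2\nabla u\cdot\nabla z,\chi).$$

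Thus the extensions by zero satisfy the asserted bounds. ∎

We call a functional $\Theta(u)+(g,q)$ *regular with constant $N$* if $\Theta$ is continuous on $V$, $[g]\le N$, and for every state $u=u(q)$, $q\in Q_{\rm ad}$, there is $\theta\in L^2(\Omega)$ with

$$\|\theta\|\le N,\qquad|\Theta(v)-\Theta(u)-(\theta,v-u)|\le N\|v-u\|_V^2\quad\forall v\in B_V. \tag{2.2}$$

Examples are $\frac12\|u-u^d\|^2$, the moments $(\gamma,u)$ with $\gamma\in L^2(\Omega)$, the integrals $\int_{\Omega_i}q\,dx$, and $\int_\Omega\chi|\nabla u|^2dx$ with a Lipschitz weight $\chi$. Regular functionals are bounded on $Q_{\rm ad}\times B_V$.

For $y\in\mathbb R^m$ the optimization problem reads

$$\text{Minimize } J_0(q,u)+\int_\Omega\psi(q)\,dx-y\cdot I(q,u),\quad q\in Q_{\rm ad},\ u=u(q). \tag{2.3}$$

*Assumption 2.* The functionals $J_0,I_1,\dots,I_m$ are regular, and $\psi\colon U\to\mathbb R$ is convex and continuous.

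The usual choice is $\psi(p)=\frac\alpha2|p|^2$ with $\alpha\ge0$. Weak-$*$ convergence in $Q_{\rm ad}$ implies convergence of the states in $V$, by (4.3) below. Hence (2.3) has a global minimizer. We denote the optimal value by $j(y)$ and the value of $I$ at any global minimizer by $X(y)$.

*Assumption 3.* The random vector $y$ has a density $\rho\in BV(\mathbb R^m)$, and the measure $\nu=\rho\,dy+|D\rho|$ has finite second moments.

Nondegenerate Gaussian laws and uniform laws on boxes are admissible.

*Remark 2.1.* If $u^d=u_0^d+\sum_iy_i\gamma_i$, then $\frac12\|u-u^d\|^2$ equals $\frac12\|u-u^d_0\|^2-\sum_iy_i(\gamma_i,u)$ plus a function of $y$. That function affects neither the minimizers nor the cost error. Now let $u^d$ be any Gaussian field with values in $L^2(\Omega)$, and let $\gamma_1,\dots,\gamma_m$ be linearly independent elements of its Cameron–Martin space. Then $u^d$ has the above form, with $y$ nondegenerate Gaussian and $u_0^d$ independent of $y$. By conditioning on $u^d_0$, Theorem 4.4 applies to all such moments $(\gamma_i,u)$.

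For the a posteriori results we use the linear-quadratic problem

$$\text{Minimize } \tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2-(g^d,q),\quad q\in Q_{\rm ad},\ u=S(f+q). \tag{2.4}$$

Here $u^d=u^d_0+\sum_iy_i\gamma_i$, $g^d=\sum_iy_ig_i$, and $I_i=(\gamma_i,u)+(g_i,q)$, with $u_0^d,\gamma_i,g_i\in L^2(\Omega)$. In (2.4), $Q_{\rm ad}$ may be *any* nonempty closed convex subset of $L^2(\Omega)$. If $\alpha=0$, we require that $Q_{\rm ad}$ be bounded and all $g_i$ vanish.

## 3. Finite element discretization.

Let $\mathcal T_h$ be a shape regular mesh of convex cells of diameter at most $h$, each contained in some $\overline\Omega_i$. Quasi-uniformity is not required. Let $\Pi_h$ be the cellwise mean and $Q_{{\rm ad},h}=\Pi_hQ_{\rm ad}$ the set of admissible cellwise constant controls. For a finite element space $V_h\subset V$ put

$$\kappa_h=\sup_{\|r\|=1}\ \min_{v_h\in V_h}\|Sr-v_h\|_V .$$

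For linear or multilinear elements on $\mathcal T_h$ and convex $\Omega$ we have $\kappa_h\le Ch$. On nonconvex polygons, graded meshes give $h^2+\kappa_h^2\le C(\#\mathcal T_h)^{-1}$; see [2].

The discrete problem is (2.3) with $Q_{\rm ad}$ replaced by $Q_{{\rm ad},h}$ and $u(q)$ by its Galerkin approximation $u_h(q)\in V_h$. For (2.4) we allow any nonempty closed convex set $Q_{{\rm ad},h}\subset Q_{\rm ad}$. We define $j_h$ and $X_h$ as before and call

$$e(y)=j(y)-j_h(y)$$

the cost error. Throughout, the discretization does not depend on $y$.

The next lemma shows that cell averaging raises a linearized cost only by $O(h^2)$. A one-dimensional result in this spirit, for integrals of set-valued maps, is due to Doitchinov and Veliov [13].

**Lemma 3.1.** *Let $q$ minimize $p\mapsto(\sigma,p)+\int_\Omega\psi(p)\,dx$ over the admissible set of (2.3). Then*

$$(\sigma,\Pi_hq-q)+\int_\Omega\big(\psi(\Pi_hq)-\psi(q)\big)\,dx\le Ch^2[\sigma],$$

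*where $C$ depends only on $d$, $U$, and the shape regularity.*

*Proof.* The integral is nonpositive by Jensen's inequality. For the first term, fix $\Omega_i$ and an extension of $\sigma|_{\Omega_i}$ to $\mathbb R^d$, again called $\sigma$.

For almost every $x\in\Omega_i$, the vector $q(x)$ minimizes $\sigma(x)\cdot p+\psi(p)$ over $U$. Outside $\Omega_i$, redefine $q(x)$ as the minimizer of least norm. Adding the minimality conditions at two points gives

$$D(x,x'):=(\sigma(x)-\sigma(x'))\cdot(q(x')-q(x))\ge0\quad\text{a.e. in }\mathbb R^d\times\mathbb R^d .$$

For each cell $K\subset\overline\Omega_i$ we have

$$\int_K\sigma\cdot(\Pi_hq-q)\,dx=\frac1{2|K|}\int_K\int_KD\,dx\,dx'.$$

Let $A_r$ denote averaging over balls of radius $r$. Since $D\ge0$, the cells with diameter in $(r/2,r]$ contribute at most

$$\frac{C}{|B_r|}\iint_{|x-x'|\le r}D\,dx\,dx'=2C\int_{\mathbb R^d}q\cdot(A_r\sigma-\sigma)\,dx .$$

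By the mean value formula, $A_r\sigma-\sigma$ is the convolution of $\Delta\sigma$ with a nonnegative kernel of mass $r^2/(2d+4)$. The contribution is therefore at most $Cr^2\|\Delta\sigma\|_{\mathcal M}$. Sum over $r=2^{-k}h$, $k\ge0$, take the infimum over the extensions, and sum over $i$. ∎

## 4. Error estimation.

We first bound the cost error a priori and a posteriori. We then transfer both bounds to the quantities of interest and use the second one for mesh refinement.

### 4.1. Error in the cost functional.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $J_0-y\cdot I$ be regular with constant $N$. Then the cost error for (2.3) satisfies*

$$|e(y)|\le CN(h^2+\kappa_h^2),$$

*with $C$ independent of $\psi$, $J_0$, $I$, and $y$.*

*Proof.* Write $J_0-y\cdot I=\Theta(u)+(g,q)$. Let $q\in Q_{\rm ad}$ and $u=u(q)$, take $\theta$ from (2.2), and let $z\in V$ solve

$$(\nabla\varphi,\nabla z)+\big((c'(u)+b_1\cdot q)\varphi,z\big)=(\theta,\varphi)\quad\forall\varphi\in V.$$

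Then $z=Sr$ with $\|r\|\le CN$. For $v\in B_V$, the growth of $c''$ and the embedding $V\subset L^4(\Omega)$ give

$$|(c(v)-c(u)-c'(u)(v-u),z)|\le CN\|v-u\|_V^2 .$$

Together with (2.2) this yields

$$\Theta(v)-\Theta(u)=a(q,v)(z)-a(q,u)(z)+O(N\|v-u\|_V^2). \tag{4.1}$$

*Discretization of the state.* Take $v=u_h(q)$. Céa's lemma gives $\|v-u\|_V\le C\kappa_h$. By Galerkin orthogonality we may subtract from $z$ in (4.1) its best approximation in $V_h$. Hence

$$|\Theta(u_h(q))-\Theta(u(q))|\le CN\kappa_h^2\quad\forall q\in Q_{\rm ad}. \tag{4.2}$$

Applied to a discrete minimizer, this proves $j\le j_h+CN\kappa_h^2$.

*Change of the control.* Take $v=u(p)$ with $p\in Q_{\rm ad}$, and let $\delta$ be the norm of $p-q$ in the dual of $W^{1,1}(\Omega)^n$. We have

$$a(p,v)(\varphi)-a(p,u)(\varphi)=\big(p-q,(b_0-b_1u)\varphi\big).$$

Products of two $H^1$ functions lie in $W^{1,1}$, so the choice $\varphi=v-u$ gives

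$$\|u(p)-u(q)\|_V\le C\delta. \tag{4.3}$$

Furthermore, $a(q,v)(z)-a(q,u)(z)=(p-q,(b_0-b_1v)z)$. Replacing $v$ by $u$ on the right changes this by $O(N\delta^2)$. With $\sigma=g+(b_0-b_1u)z$, equation (4.1) becomes

$$\Theta(u(p))-\Theta(u(q))+(g,p-q)=(\sigma,p-q)+O(N\delta^2). \tag{4.4}$$

Lemma 2.1 shows that $[\sigma]\le CN$.

Now let $q$ be a minimizer of (2.3). Insert $q+t(p-q)$ into (4.4), use the convexity of $\psi$, and let $t\downarrow0$. This shows that $q$ satisfies the hypothesis of Lemma 3.1. For $p=\Pi_hq$, the Poincaré inequality on the cells gives $\delta\le Ch$. By (4.4) and Lemma 3.1, the cost of $(\Pi_hq,u(\Pi_hq))$ is at most $j+CNh^2$. A second application of (4.2) gives $j_h\le j+CN(h^2+\kappa_h^2)$. ∎

### 4.2. A computable bound for the cost functional.

Let $(q_h,u_h)$ solve the discrete version of (2.4), and put

$$\hat u=S(f+q_h),\qquad\hat z=S(u_h-u^d).$$

The discrete state $u_h$ and the discrete adjoint state $z_h$ are the Ritz projections of $\hat u$ and $\hat z$. Let $\eta_u\ge\|\hat u-u_h\|_V$ and $\eta_z\ge\|\hat z-z_h\|_V$ be any estimators for these two linear problems. Define

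$$H(p)=(z_h-g^d,p)+\tfrac\alpha2\|p\|^2,\qquad\eta_q=H(q_h)-H(\tilde q),$$

where $\tilde q$ minimizes $H$ over $Q_{\rm ad}$. For $\alpha>0$, $\tilde q$ is a projected control of the kind used in [25, 29]. The following bound is of the same type as those in [16].

**Theorem 4.2.** *The cost error for (2.4) satisfies*

$$|e(y)|\le\eta_J(y):=\eta_u\eta_z+\tfrac12\kappa_h^2\eta_u^2+2\eta_q+\min\big\{\operatorname{diam}(Q_{\rm ad})\,\kappa_h\eta_z,\ \kappa_h^2\eta_z^2/\alpha\big\}.$$

*The first entry of the minimum is omitted if $Q_{\rm ad}$ is unbounded, and the second if $\alpha=0$.*

*Proof.* Put $r=(u_h-u^d,\hat u-u_h)=(\hat z-z_h,\hat u-u_h)_V$, so that $|r|\le\eta_u\eta_z$. The Aubin–Nitsche argument gives $\|\hat u-u_h\|\le\kappa_h\eta_u$ and $\|\hat z-z_h\|\le\kappa_h\eta_z$. Since $(q_h,\hat u)$ is feasible,

$$e\le r+\tfrac12\|\hat u-u_h\|^2 .$$

For an exact minimizer $q$, convexity of the tracking term gives

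$$e\ge r+(\hat z-z_h,q-q_h)+H(q)-H(q_h).$$

The first entry of the minimum now follows from $H(q)-H(q_h)\ge-\eta_q$. For the second, use

$$H(q)-H(q_h)\ge\tfrac\alpha2\|q-\tilde q\|^2-\eta_q,\qquad\tfrac\alpha2\|\tilde q-q_h\|^2\le\eta_q,$$

split $q-q_h=(q-\tilde q)+(\tilde q-q_h)$, and apply Young's inequality to each part. ∎

*Remark 4.1.* Suppose that the constraints are pointwise and compact, the controls are cellwise constant, and $[g_i]<\infty$. Suppose also that $\eta_u$ and $\eta_z$ are bounded by $C(h+\kappa_h)$ times the $L^2$ norms of the right-hand sides, as residual estimators on $\mathcal T_h$ are. The term $\eta_q$ is the difference of the minima of $H$ over $Q_{{\rm ad},h}$ and $Q_{\rm ad}$. Replacing $z_h$ by $\hat z$ changes it by at most $C\kappa_h\eta_z$, and then Lemmas 2.1 and 3.1 apply. Thus $\eta_J\le C(1+|y|)(h^2+\kappa_h^2)$, uniformly in $\alpha\ge0$.

### 4.3. Error in the quantities of interest.

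The main theorem uses no differential equation. Let $W$ and $W_h$ be arbitrary sets, let $J$ and $J_h$ be real functions on them, and let $I$ and $I_h$ be maps from them to $\mathbb R^m$. Assume that the minima

$$j(y)=\min_W\,(J-y\cdot I),\qquad j_h(y)=\min_{W_h}\,(J_h-y\cdot I_h)$$

are attained for all $y$, and define $X$, $X_h$, and $e$ as before.

The function $-j$ is convex, and $X(y)$ is one of its subgradients at $y$. The same holds on the discrete level. Therefore, for any choice of minimizers,

$$X=-\nabla j,\qquad X_h=-\nabla j_h\qquad\text{a.e.} \tag{4.5}$$

For a compact convex set $\mathcal K=-\mathcal K\subset\mathbb R^m$, let $|\xi|_{\mathcal K}=\max_{x\in\mathcal K}x\cdot\xi$. Let $|D\rho|_{\mathcal K}$ be the variation of $D\rho$ in this seminorm, and put

$$C_{\mathcal K}=\max_{x\in\mathcal K}|x|+\int(1+|y|)\,d|D\rho|_{\mathcal K}.$$

**Theorem 4.3.** *Let Assumption 3 hold.*

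(a) *Suppose that $I$ and $I_h$ take values in $\mathcal K$ and that $|e(y)|\le\varepsilon(1+|y|)$ for all $y$. Let $F\in C^2(\mathbb R^m)$ satisfy $\nabla F(x)\in L\mathcal K$ and $\|\nabla^2F(x)\|_{\rm op}\le L$ for all $x\in\mathcal K$. Then*

$$|\mathbb EF(X)-\mathbb EF(X_h)|\le2LC_{\mathcal K}\,\varepsilon,\qquad\mathbb E|X-X_h|^2\le4C_{\mathcal K}\,\varepsilon .$$

(b) *Suppose instead that $X$ and $X_h$ are Lipschitz continuous with constant $\Lambda$. Let $F=F(y,x)$ have a gradient $\nabla_xF$ that is bounded by $L$ and $L$-Lipschitz in each argument. Then*

$$\big|\mathbb E\big(F(y,X)-F(y,X_h)\big)\big|\le mL(1+\Lambda)\min_{t\in\mathbb R}\int|e-t|\,d\nu .$$

*Proof.* (a) Let $\Phi$ and $\Phi_h$ be the convolutions of $-j$ and $-j_h$ with a nonnegative mollifier of radius $\delta$. They are smooth and convex, their gradients lie in $\mathcal K$, and their Hessians are bounded for fixed $\delta$. With $\omega(y)=1+|y|$, the difference $e_\delta=\Phi_h-\Phi$ satisfies $|e_\delta|\le(1+\delta)\varepsilon\omega$.

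Define

$$B=\int_0^1\nabla F\big(t\nabla\Phi+(1-t)\nabla\Phi_h\big)\,dt .$$

Then $F(\nabla\Phi)-F(\nabla\Phi_h)=-B\cdot\nabla e_\delta$, and integration by parts gives

$$\int\big(F(\nabla\Phi)-F(\nabla\Phi_h)\big)\rho\,dy=\int e_\delta\,B\cdot dD\rho+\int e_\delta\,(\operatorname{div}B)\,\rho\,dy. \tag{4.6}$$

Here and below, a cutoff at infinity can be removed because $\nu$ has finite second moments. Since $B$ takes values in $L\mathcal K$, the first term on the right is at most $(1+\delta)\varepsilon LC_{\mathcal K}$ in modulus.

For the second term we have no bound on the Hessians that is uniform in $\delta$, so we use their sign. If $M$ is positive semidefinite, then $|\operatorname{tr}(AM)|\le\|A\|_{\rm op}\operatorname{tr}M$. Consequently

$$|\operatorname{div}B|\le\tfrac L2(\Delta\Phi+\Delta\Phi_h).$$

A second integration by parts gives

$$\int\omega\rho\,\Delta\Phi\,dy=-\int\omega\,\nabla\Phi\cdot dD\rho-\int\rho\,\nabla\Phi\cdot\nabla\omega\,dy\le C_{\mathcal K},$$

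and likewise for $\Phi_h$. Thus the second term in (4.6) is also at most $(1+\delta)\varepsilon LC_{\mathcal K}$ in modulus. Letting $\delta\to0$ and using (4.5) and dominated convergence proves the first estimate.

For the second estimate, repeat the argument with $B=\nabla\Phi-\nabla\Phi_h$. This field takes values in $2\mathcal K$ and satisfies $|\operatorname{div}B|\le\Delta\Phi+\Delta\Phi_h$.

(b) The field $B(y)=\int_0^1\nabla_xF(y,sX+(1-s)X_h)\,ds$ is Lipschitz continuous, with $|B|\le L$ and $|\operatorname{div}B|\le mL(1+\Lambda)$. By (4.5),

$$F(y,X)-F(y,X_h)=-B\cdot\nabla(e-t).$$

The function $e$ grows at most quadratically, so we may integrate by parts as in (4.6). This gives the assertion. ∎

*Remark 4.2.* For linear $F$ the proof gives the identity $\mathbb E(X-X_h)=\int e\,dD\rho$. If $m=1$ and $y$ is uniform on $(-\tau,\tau)$, it reads

$$\mathbb E(X-X_h)=\frac{e(-\tau)-e(\tau)}{2\tau}. \tag{4.7}$$

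The auxiliary problem of [29, section 4.3] is formally the linearization of (1.1) at $y=0$. In (4.7), two problems with a finite perturbation take its place. In general, for noise of amplitude $\tau\le1$ the constant $C_{\mathcal K}$ is $O(1/\tau)$. Thus the theorem makes no claim about deterministic data.

*Remark 4.3.* The right-hand side in (b) cannot in general be replaced by a smaller functional of $e$. Let $m=1$ and $\rho=\frac12\exp(-|y|)$, so that $\nu=2\rho\,dy$. Let $t$ be a median of $e(y)$. Put $s=\operatorname{sign}(e-t)$, choosing its value on $\{e=t\}$ in $[-1,1]$ so that $\mathbb Es=0$. Then $B=\rho^{-1}\int_{-\infty}^ys\rho$ satisfies $|B|\le1$ and $|B'|\le2$. For $F(y,x)=B(y)x$, the left-hand side in (b) equals $\frac12\int|e-t|\,d\nu$.

We now return to the finite element problems.

**Theorem 4.4.** *Let Assumptions 1–3 hold for (2.3). There are constants $C$ and $R$, independent of $\psi$ and hence of $\alpha\ge0$, such that for all $F\in C^2(\mathbb R^m)$*

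$$|\mathbb EF(X)-\mathbb EF(X_h)|\le C\|F\|_{C^2(\overline B_R)}(h^2+\kappa_h^2).$$

*Moreover, $\mathbb E|X-X_h|^2\le C(h^2+\kappa_h^2)$.*

*Proof.* The functional $J_0-y\cdot I$ is regular with constant $C(1+|y|)$, and $|I|\le R$ on $Q_{\rm ad}\times B_V$ for some $R\ge1$. Apply Theorem 4.1 and then Theorem 4.3(a) with $\mathcal K=\overline B_R$. ∎

**Theorem 4.5.** *Consider (2.4) under Assumption 3. Put $\Lambda=\sum_i(\|\gamma_i\|^2+\|g_i\|^2/\alpha)$, omitting the terms with $g_i=0$. For $F$ as in Theorem 4.3(b),*

$$\big|\mathbb E\big(F(y,X)-F(y,X_h)\big)\big|\le mL(1+\Lambda)\int\eta_J\,d\nu .$$

*If all $g_i$ vanish, the constant is independent of $\alpha$, of $Q_{\rm ad}$, and of the mesh.*

*Proof.* Let $\delta y$, $\delta q$, $\delta u$, and $\delta X$ be the differences belonging to two values of $y$. Adding the two variational inequalities gives

$$\|\delta u\|^2+\alpha\|\delta q\|^2\le\delta y\cdot\delta X .$$

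By the Cauchy–Schwarz inequality, $|\delta X|^2\le\Lambda(\|\delta u\|^2+\alpha\|\delta q\|^2)$. Hence $|\delta X|\le\Lambda|\delta y|$, and the same holds for $X_h$. Now apply Theorems 4.3(b) and 4.2. ∎

The constant in Theorem 4.3(a) depends on $m$ only through $C_{\mathcal K}$. This lets us treat nonlinear functionals that do not occur in the cost.

**Theorem 4.6.** *Let $\Omega$ be a convex polygon, $V=H^1_0(\Omega)$, and $\kappa_h\le Ch$ with $h\le1$. Let Assumption 1 hold with $n=1$, $b_0=1$, $b_1=0$, and $c\in C^3$. Let the cost be $\frac12\|u-u^d\|^2+\int_\Omega\psi(q)\,dx$, with $\psi$ convex and continuous and*

$$u^d=u_0^d+\sum_{k\ge1}\lambda_k^{-s/2}\xi_kw_k,\qquad s>1.$$

*Here $u_0^d\in L^2(\Omega)$, $(\lambda_k,w_k)$ are the orthonormal Dirichlet eigenpairs, and the $\xi_k$ are independent standard Gaussians. Let $Y$ be a finite vector of functionals*

$$Y_i(q,u)=\int_\Omega\vartheta_i(x,u)\,dx+(g_i,q),$$

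*where $g_i\in C_c^\infty(\Omega)$, and $\vartheta_i\in C^3$ vanishes for $x$ outside a compact subset of $\Omega$ and satisfies $|\partial_u^2\vartheta_i|\le C(1+u^2)$. Then, for every $F\in C^2$ and all measurable selections of global minimizers,*

$$|\mathbb EF(Y(q,u))-\mathbb EF(Y(q_h,u_h))|\le Ch^{8/(s+3)},$$

*with $C$ independent of $h$ and $\psi$.*

*Proof.* For an exact state, $(g_i,q)=(-\Delta g_i,u)+(g_i,c(u)-f)$. Hence $Y(q,u(q))=Z(u(q))$, where each $Z_i$ is, up to a constant, an integral functional of the same class. By (4.2), with $\bar u=u(q_h)$,

$$|Y(q_h,u_h)-Z(\bar u)|+\|u_h-\bar u\|\le Ch^2 .$$

Let $P$ be the $L^2$ projection onto $\operatorname{span}\{w_1,\dots,w_m\}$, where $m=\lceil h^{-4/(s+3)}\rceil$. By Weyl's law, $\lambda_k$ is comparable to $k$. In particular, $\lambda_mh^2\le C$. Therefore $u$, $\bar u$, $Pu$, $P\bar u$, and $Pu_h$ all lie in a deterministic set

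$$\mathcal E=\{v\in V\mid\|\Delta v\|\le R\}.$$

This set is bounded in $H^2(\Omega)$, and so in $L^\infty\cap W^{1,4}$. By the chain rule, for $v\in\mathcal E$ the $L^2$ gradient $Z_i'(v)$ lies in $C\mathcal E$, and $Z_i''(v)$ is uniformly bounded on $L^2(\Omega)$. Since $\|v-Pv\|\le R/\lambda_m$ on $\mathcal E$, Taylor's formula gives

$$|Z_i(v)-Z_i(Pv)|\le\|(1-P)Z_i'(Pv)\|\,\|v-Pv\|+C\|v-Pv\|^2\le Cm^{-2}.$$

Up to an error $C(h^2+m^{-2})$, it therefore remains to compare $\mathbb EF(Z(Pu))$ and $\mathbb EF(Z(Pu_h))$.

Condition on the tail $r=\sum_{k>m}\lambda_k^{-s/2}\xi_kw_k$. We apply Theorem 4.3(a) to the function $x\mapsto F(Z(\sum_{k\le m}x_kw_k))$, with

$$y_k=\lambda_k^{-s/2}\xi_k,\qquad I_k=(w_k,u),\qquad\mathcal K=\Big\{x\ \Big|\ \sum_{k\le m}\lambda_k^2x_k^2\le R^2\Big\}.$$

The bounds above show that $L$ is independent of $m$. Theorem 4.1 gives $\varepsilon=C(1+\|r\|)h^2$. Since $s>1$, we have $\mathbb E|y|^2+\mathbb E\|r\|^2\le C$. Finally, $\partial_k\rho=-\lambda_k^{s/2}\xi_k\rho$, so that

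$$C_{\mathcal K}\le C+R\,\mathbb E\Big((1+|y|)\Big(\sum_{k\le m}\lambda_k^{s-2}\xi_k^2\Big)^{1/2}\Big)\le Cm^{(s-1)/2}.$$

The total error is at most $C(h^2m^{(s-1)/2}+m^{-2})\le Ch^{8/(s+3)}$. ∎

### 4.4. Adaptive mesh refinement.

Consider (2.4) with $d\in\{2,3\}$, $V=H^1_0(\Omega)$, $\alpha>0$, and the variational discretization $Q_{{\rm ad},h}=Q_{\rm ad}$ of [21]. The meshes $\mathcal T$ are the conforming newest vertex bisection refinements of an admissibly labeled simplicial mesh $\mathcal T_0$. The spaces $V_{\mathcal T}$ consist of Lagrange elements of a fixed degree.

Let $x_{\mathcal T}=(u_{\mathcal T},z_{\mathcal T})$ be the discrete state and adjoint state. The control $q_{\mathcal T}$ is the projection of $(g^d-z_{\mathcal T})/\alpha$ onto $Q_{\rm ad}$. With $h_K=|K|^{1/d}$ define

$$\begin{aligned}\eta_{\mathcal T}(K)^2=\int\Big(&h_K^2\|f+q_{\mathcal T}+\Delta u_{\mathcal T}\|_K^2+h_K^2\|u_{\mathcal T}-u^d+\Delta z_{\mathcal T}\|_K^2\\&+h_K\|[\![\partial_nu_{\mathcal T}]\!]\|^2_{\partial K\cap\Omega}+h_K\|[\![\partial_nz_{\mathcal T}]\!]\|^2_{\partial K\cap\Omega}\Big)\,d\nu(y).\end{aligned}$$

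Write $\eta_{\mathcal T}(\mathcal S)^2=\sum_{K\in\mathcal S}\eta_{\mathcal T}(K)^2$ and $\eta_{\mathcal T}=\eta_{\mathcal T}(\mathcal T)$. The algorithm chooses a set $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality with $\eta_\ell(\mathcal M_\ell)^2\ge\theta\eta_\ell^2$ and refines it to obtain $\mathcal T_{\ell+1}$. We assume that the discrete solutions and the indicators are evaluated exactly.

**Theorem 4.7.** *In this setting, let Assumption 3 hold. There is $\theta_*>0$, depending only on $\alpha$, $\mathcal T_0$, and the polynomial degree, with the following property. If $0<\theta<\theta_*$ and $s>0$ satisfies*

$$\sup_{N\ge0}\ (N+1)^s\min_{\#\mathcal T-\#\mathcal T_0\le N}\eta_{\mathcal T}<\infty,$$

*then, for every $F$ as in Theorem 4.3(b),*

$$\big|\mathbb E\big(F(y,X)-F(y,X_\ell)\big)\big|\le CL\,\eta_\ell^2\le C'L\,(\#\mathcal T_\ell)^{-2s}.$$

*The constants are independent of $\ell$ and $F$.*

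*Proof.* Here $\eta_q=0$, and $\kappa_h$ is bounded by the Poincaré constant. Reliability of the residual estimator for the Poisson equation therefore gives $\int\eta_J\,d\nu\le C\eta_\ell^2$. The first inequality follows from Theorem 4.5.

For the second, put $|||x|||^2=\int\|x\|_V^2\,d\nu$, and let $\mathrm d(\mathcal T,\mathcal T')=|||x_{\mathcal T'}-x_{\mathcal T}|||$ for a refinement $\mathcal T'$ of $\mathcal T$. By [6, Theorem 4.1], the bound $\eta_\ell\le C(\#\mathcal T_\ell)^{-s}$ follows from the four properties below, with $\theta_*$ determined by the constants in (i) and (iii).

(i) $|\eta_{\mathcal T'}(\mathcal S)-\eta_{\mathcal T}(\mathcal S)|\le C\,\mathrm d(\mathcal T,\mathcal T')$ for $\mathcal S\subset\mathcal T\cap\mathcal T'$.

(ii) $\eta_{\mathcal T'}(\mathcal T'\setminus\mathcal T)^2\le\lambda\,\eta_{\mathcal T}(\mathcal T\setminus\mathcal T')^2+C\,\mathrm d(\mathcal T,\mathcal T')^2$ with $\lambda<1$.

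(iii) $\mathrm d(\mathcal T,\mathcal T')\le C\eta_{\mathcal T}(\mathcal T\setminus\mathcal T')$.

(iv) $\sum_{i\ge\ell}\mathrm d_i^2\le C\eta_\ell^2$, where $\mathrm d_i=\mathrm d(\mathcal T_i,\mathcal T_{i+1})$.

Properties (i) and (ii) follow from inverse estimates and the reduction of $h_K$, as for the Poisson equation [9]. The only additional fact needed is $\|q_{\mathcal T'}-q_{\mathcal T}\|\le\alpha^{-1}\|z_{\mathcal T'}-z_{\mathcal T}\|$, which holds for every closed convex set.

For (iii) we use auxiliary states as in [23]. Let $V'\supset V_{\mathcal T}$ be a closed subspace of $V$, with Galerkin solution operator $S'$, optimal control $q'$, and $x'=(u',z')$. Put

$$\hat x=(\hat u,\hat z)=\big(S'(f+q_{\mathcal T}),\,S'(u_{\mathcal T}-u^d)\big),\qquad p=q_{\mathcal T}-q'.$$

Then $\hat u-u'=S'p$ and $z'-\hat z=S'(u'-u_{\mathcal T})$. The two variational inequalities give $\alpha\|p\|^2\le(z'-z_{\mathcal T},p)$, that is,

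$$\alpha\|p\|^2+\|\hat u-u'\|^2\le(\hat z-z_{\mathcal T},p)+(\hat u-u_{\mathcal T},\hat u-u').$$

Hence, with the $L^2$ norm on the right,

$$\|x'-\hat x\|_V\le C\|\hat x-x_{\mathcal T}\|. \tag{4.8}$$

The pair $x_{\mathcal T}$ is the Ritz projection of $\hat x$. Thus $|||\hat x-x_{\mathcal T}|||\le C\eta_{\mathcal T}$, and for $V'=V_{\mathcal T'}$ only the refined cells are needed on the right [9]. Together with (4.8) this proves (iii).

For (iv) we use compactness, in the spirit of [14]. Take for $V'$ the closure of $\bigcup_\ell V_\ell$, and let $R_\ell$ be the Ritz projection onto $V_\ell$. By Rellich's theorem, the numbers

$$\tau_\ell=\sup\{\|v\|\mid v\in V',\ R_\ell v=0,\ \|v\|_V\le1\}$$

decrease to zero. Estimate (4.8) gives

$$|||R_\ell x'-x_\ell|||\le C\tau_\ell\eta_\ell,\qquad|||x'-x_\ell|||\le C\eta_\ell .$$

The increments $(R_{i+1}-R_i)x'$ are mutually orthogonal, so

$$\sum_{i=\ell}^{k-1}\mathrm d_i^2\le C\eta_\ell^2+C\tau_\ell^2\sum_{i=\ell}^k\eta_i^2 .$$

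Properties (i) and (ii) and the marking give $\eta_{i+1}^2\le\lambda'\eta_i^2+C\mathrm d_i^2$ with $\lambda'<1$. Summing, we obtain

$$\sum_{i=\ell}^k\eta_i^2\le C\eta_\ell^2+C\sum_{i=\ell}^{k-1}\mathrm d_i^2 .$$

Once $\tau_\ell$ is small, the last two estimates yield (iv). For the finitely many remaining $\ell$, use $\mathrm d_i\le C\eta_i$ and $\eta_i\le C\eta_\ell$ for $i\ge\ell$, both of which follow from (i)–(iii). ∎

*Remark 4.4.* The proof of the rate for $\eta_\ell$ works for any finite measure $\nu$ with second moments. For the mean of a single functional under uniform noise, (4.7) shows that $\nu$ may be replaced by two point masses. The algorithm then computes two discrete solutions per mesh, and $\mathbb EX_\ell=(j_\ell(-\tau)-j_\ell(\tau))/(2\tau)$ when the cost is written in the form (1.1).

## 5. Examples.

The first example shows that Theorem 4.4 is sharp. The second applies Theorem 4.3 to state constraints.

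### 5.1. Example 1.

Let $\Omega=(0,1)^d$ and $V=H^1(\Omega)$, and consider

$$\text{Minimize }\tfrac12\|u-u^d\|^2\quad\text{subject to}\quad-\Delta u+u=q,\quad\partial_nu=0,\quad|q|\le1 .$$

Here $u^d=y-4(1+\pi^2)\cos\pi x_1$, and $y$ is uniform on $(-3,3)$. We use multilinear states and cellwise constant controls on the uniform mesh of width $h$. The functional coupled to $y$ is $I=\int_\Omega u\,dx$. It equals $\int_\Omega q\,dx$ on both the continuous and the discrete level. Theorem 4.4 applies with $\kappa_h\le Ch$.

**Theorem 5.1.** *There is $\delta>0$ such that, for all small $h$,*

$$\mathbb P(|X-X_h|\ge\delta h)\ge\tfrac1{40}.$$

*Moreover, for some $c>0$, the supremum of $|\mathbb EF(X)-\mathbb EF(X_h)|$ is at least $ch$ over $\|F\|_{C^1}\le1$ and at least $ch^2$ over $\|F\|_{C^2}\le1$.*

*Proof.* The one-dimensional solutions, extended as constants in the other variables, satisfy the $d$-dimensional optimality systems. The problems are convex and their optimal states are unique. We may therefore assume $d=1$.

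*The continuous problem.* A control $q$ is optimal if and only if it has the value $\operatorname{sign}\zeta$ wherever

$$\zeta=S(u^d-Sq)=y-4\cos\pi x-S^2q$$

is nonzero. For any $|q|\le1$, the maximum principle gives $|S^2q|\le1$ and $|(S^2q)''|\le2$. Hence $|(S^2q)'|\le2\min(x,1-x)\le\sin\pi x$, and

$$\zeta'\ge(4\pi-1)\sin\pi x. \tag{5.1}$$

For $|y|<3$ we also have $\zeta(0)<0<\zeta(1)$. The optimal control is thus $q_\tau=\operatorname{sign}(x-\tau)$, where

$$y=\Gamma(\tau):=4\cos\pi\tau+(S^2q_\tau)(\tau).$$

The function $\Gamma$ is Lipschitz continuous and $X=1-2\tau$. Consequently $X$ has a bounded density.

*The discrete problem.* Let $\tau\in[\frac25,\frac35]$ be a mesh node, so that $|\Gamma(\tau)|<\frac52$. Form $\zeta$ with $q=q_\tau$. By (5.1), $\zeta'\ge0$ everywhere and $\zeta'\ge8$ on $[\frac14,\frac34]$. It follows that

$$q_\tau(x)\big(\zeta(x)-\zeta(\tau)\big)\ge3|x-\tau|\quad\text{on }[0,1].$$

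Let $\zeta_h=S_h(u^d-S_hq_\tau)$, where $S_h$ is the Galerkin solution operator. Since $S_h1=1$, the difference $\zeta_h-\zeta$ does not depend on $y$. The energy error estimate and an inverse inequality give $\|\zeta_h-\zeta\|_{W^{1,\infty}}\le Ch^{1/2}$.

Choose $y_\tau=\Gamma(\tau)+O(h^{1/2})$ so that $\zeta_h(\tau)=0$ for $y=y_\tau$. For small $h$ we then have $q_\tau\zeta_h\ge2|x-\tau|$, so every cell mean of $q_\tau\zeta_h$ is at least $h$. Thus $q_\tau$ is a discrete minimizer whenever $|y-y_\tau|<h$, and $X_h=1-2\tau$ for these $y$.

These intervals lie in $(-3,3)$. They are disjoint because $X_h$ is unique, and there are at least $1/(5h)-1$ of them. With $\mathcal Z_h=1-2h\mathbb Z$ we obtain, for small $h$,

$$\mathbb P(X_h\in\mathcal Z_h)\ge\tfrac1{20}.$$

*Comparison.* Since $X$ has a bounded density on $[-1,1]$, there is $\delta\in(0,1)$, independent of $h$, with $\mathbb P(\operatorname{dist}(X,\mathcal Z_h)<\delta h)\le\frac1{40}$. This proves the first assertion. The function

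$$F_h(x)=\big(1-(\delta h)^{-2}\operatorname{dist}(x,\mathcal Z_h)^2\big)_+^3$$

satisfies $\mathbb EF_h(X_h)-\mathbb EF_h(X)\ge\frac1{40}$ and $\|F_h\|_{C^k}\le Ch^{-k}$ for $k=1,2$. This proves the other two. ∎

For fixed $h$, the states of the regularized problems converge to those above as $\alpha\downarrow0$. Hence no estimate for single realizations can be better than first order and uniform in both $y$ and $\alpha>0$.

### 5.2. Example 2.

Let $\Omega$ be convex, $V=H_0^1(\Omega)$, and $f\in L^\infty(\Omega)$. Consider (2.4) with finite constant box bounds, $0\le\alpha\le1$, and $[g_i]<\infty$. Add the state constraint

$$u\le b\quad\text{on a compact set }\Omega_0\subset\Omega,\qquad b\in C(\Omega_0).$$

We use linear states and cellwise constant controls on quasi-uniform simplicial meshes, and impose $u_h\le b$ on $\Omega_0$. The norm estimates for fixed data in [7, 24] need $\alpha>0$ and are of at most first order.

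**Theorem 5.2.** *Let Assumption 3 hold, and suppose that $u(q^0)<b$ on $\Omega_0$ for some $q^0\in Q_{\rm ad}$. Then, for every $F\in C^2(\mathbb R^m)$ and all small $h$,*

$$|\mathbb EF(X)-\mathbb EF(X_h)|\le Ch^2|\log h|^2,$$

*uniformly in $\alpha\in[0,1]$.*

*Proof.* For $\Omega_0\Subset\Omega'\Subset\Omega$, the interior estimate of [27] reads

$$\|u-u_h\|_{L^\infty(\Omega_0)}\le C|\log h|\min_{v_h\in V_h}\|u-v_h\|_{L^\infty(\Omega')}+C\|u-u_h\|.$$

The interior $W^{2,p}$ norms of the states are $O(p)$. Taking $p=|\log h|$ gives

$$\|u(q)-u_h(q)\|_{L^\infty(\Omega_0)}\le Ch^2|\log h|^2\quad\forall q\in Q_{\rm ad}. \tag{5.2}$$

In particular, for small $h$ the control $\Pi_hq^0$ is a discrete Slater point with a uniform margin.

For a measure $\mu\ge0$ on $\Omega_0$, let $G(\mu)$ and $G_h(\mu)$ be the optimal values obtained by dropping the state constraint and adding $\langle\mu,u-b\rangle$ or $\langle\mu,u_h-b\rangle$ to the cost. Convex duality under Slater's condition gives $j=\max G$ and $j_h=\max G_h$. The oscillation of the cost over the admissible controls is at most $C(1+|y|)$. Inserting the Slater points therefore shows that the maximizers satisfy $\|\mu\|_{\mathcal M}\le C(1+|y|)$.

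Define $g_\mu\in L^2(\Omega)$ by $(g_\mu,r)=\langle\mu,Sr\rangle$. As in the proof of Lemma 2.1,

$$|(g_\mu,\Delta\varphi)|\le2\|\mu\|_{\mathcal M}\|\varphi\|_\infty\quad\forall\varphi\in C_c^\infty(\mathbb R^d).$$

Thus $[g_\mu]\le C\|\mu\|_{\mathcal M}$, and $\langle\mu,u(q)\rangle=(g_\mu,f+q)$ is a regular functional of $q$. By (5.2), using this functional in place of $\langle\mu,u_h(q)\rangle$ changes $G_h(\mu)$ by at most $C\|\mu\|_{\mathcal M}h^2|\log h|^2$. Theorem 4.1 now gives

$$|G(\mu)-G_h(\mu)|\le C(1+|y|+\|\mu\|_{\mathcal M})\,h^2|\log h|^2 .$$

Evaluating at the two maximizers yields $|e(y)|\le C(1+|y|)h^2|\log h|^2$. The feasible sets do not depend on $y$, so Theorem 4.3(a) completes the proof. ∎
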